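# Pick-to-Learn as an Average of Test Sets

Claude

*Autonomous unpublished manuscript*

*A short proof of the risk guarantee*

## Summary

Pick-to-Learn (P2L) certifies a data-driven design using the same data that produced it. Its guarantee is currently derived from the theory of preferent compression. The central bound of that theory was first proved by infinite-dimensional duality, and more recently by a recursion on a triangular array of probabilities, with a separate argument for distributions that have atoms.

In this paper, we prove the P2L guarantee directly, with the same bound and under the same assumptions. Every split of the data into a training part and a test part receives a score whose mean is at most one. Whenever the bound at confidence $1-\delta$ fails, the average score is at least $1/\delta$, and Markov's inequality completes the proof. The same argument gives the preferent compression bound itself.

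## 1 Introduction

Before a design learned from data is used in a safety-critical system, its probability of failure, or *risk*, must be bounded. The easiest way to do so is to withhold some data for testing. This works for a simple reason: a design of risk $R$ passes $n$ fresh tests with probability $(1-R)^n$.

Pick-to-Learn withholds nothing. Introduced in [1] and extended for systems and control by Paccagnan, Marks, Campi and Garatti [2], it builds a training list by picking data points one at a time. The main theorem of [2] bounds the risk in terms of the number $k$ of points that are either picked or violated by the final design. The proof given there verifies the hypotheses of a result in compression theory, which does all the probabilistic work. We show that the elementary fact about test sets is enough.

**P2L as an average of test sets.** Imagine running P2L on part of the data and testing the result on the rest. If the training part contains the $k$ points just mentioned, the run returns the original design, and this design passes every test. Such a success is improbable for a design of high risk, and yet, when $k$ is small, it occurs for many splits at once. Dividing each success by its probability and averaging over the splits produces exactly the function that defines the bound in [2]. The splits belong to the analysis only and are never computed.

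The resulting proof has three main features.

- **Full strength.** The bound is that of [2, Thm. 2], for every synthesis algorithm, selection order, stopping rule and data distribution.
- **Self-contained.** It uses independence, one binomial identity and Markov's inequality. The whole argument consists of Sections 3.1 and 4.
- **No recursion or symmetry.** Repeated observations need no separate treatment, and permutation invariance plays no role.

### 1.1 Related work

We review the existing proofs first, and then the sources of the ideas used here. Section 5 gives a step-by-step comparison.

**Preferent compression.** Campi and Garatti [3, Thm. 4] bound the probability that a new observation changes a preferent compression, by dualizing a linear program over measures. They transfer the bound to the risk by adding the violated observations to the compression [3, Thm. 17]. The latter result is the one invoked in [2].

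**The triangular-array proof.** Paccagnan and Tirlea [4, Sec. 4.1] replace the duality argument with two relations on a triangular array of probabilities, and also prove that the bound is tight. Their proof, combined with the reductions in [2, 3], is the simplest route to the P2L guarantee that we know of, and it is our benchmark.

**Scenario decisions.** Calafiore [5] obtains sharp bounds for ordered decision rules through a finite-population limit, and shows that the bound of [3] is exact for this class. In [6], he extends that bound to nested families of tests by a reduction to a single compression. Both papers work with positions in a list and allow order-dependent rules, as we do. Our Definition 2 is a simplified relative of his successful and determining sets.¹

**Stable compression.** Treating the points outside a compression as a test set goes back to Littlestone and Warmuth [7]. The closest ancestor of our argument is due to Bousquet, Hanneke, Moran and Zhivotovskiy [8]; see also [9]. They rerun a stable algorithm on a fixed family of subsamples, one of which must contain the compression, and take a union bound over the corresponding tests. We borrow the idea of rerunning on subsamples. The difference is that we use *all* the subsamples containing the compression and replace the union bound with a weighted average, which yields the exact bound of [2].

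**E-values and subset counting.** Nonnegative scores with mean at most one are called e-values, and averaging them is standard [10], including over data splits [11]. Applying Markov's inequality to a count of subsets is the method of Linial and Luria's proof of Chernoff's bound [12]. The probability that a random subsample retains a given set of points is also the basis of the Clarkson–Shor technique [13]. Our contribution is to combine these known devices into a direct proof of the P2L guarantee.

¹ Our account of [3–6] relies on the statements and proof descriptions in their main texts. We have not examined their deferred proofs, and no result of these papers is used in ours.

## 2 Pick-to-Learn and its guarantee

We recall P2L$^+$, the most general algorithm in [2]. The dataset is a list $D=(z_1,\dots,z_N)$ of $N\ge1$ elements of a set $\mathcal Z$. It is a realization of $\boldsymbol D=(\boldsymbol z_1,\dots,\boldsymbol z_N)$, whose entries are i.i.d. with an arbitrary distribution $\mathbb P_z$. Random quantities are written in boldface and, as is implicit in [2], all maps that we integrate are taken to be measurable.

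The following ingredients are fixed before the data are drawn.

- A *synthesis algorithm* $L$, mapping lists of data points to decisions in a set $\mathcal H$, and an initial decision $h_0\in\mathcal H$.
- A *property* $\varphi:\mathcal H\times\mathcal Z\to\{0,1\}$, where $\varphi(h,z)=1$ means that $h$ satisfies the property at $z$.
- For each list $T$, a *total order* $\le_T$ on $\mathcal Z\cup\{\mathtt{Stop}\}$, where $\mathtt{Stop}$ is an additional symbol.

The list $D\setminus T$ is obtained by deleting from $D$, for each entry of $T$, its earliest remaining copy.

> **Algorithm 1 – P2L$^+$** [2]
>
> 1. Start with $T$ empty and $h=h_0$.
> 2. While some entry of $D\setminus T$ is above $\mathtt{Stop}$ in the order $\le_T$, append the $\le_T$-largest entry of $D\setminus T$ to $T$, and then set $h=L(T)$.
> 3. Let $U$ list the entries $z$ of $D\setminus T$ with $\varphi(h,z)=0$.
> 4. Return $(h,T,U)$.

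The algorithm is defined on lists of any length. On the empty list, its decision is $h_0$.

### 2.1 Probabilistic guarantees

**Definition 1 (Risk).** For $h\in\mathcal H$, let $R(h)=\mathbb P_z[z:\varphi(h,z)=0]$.

For $\delta\in(0,1)$ and $0\le k<N$, set

$$
\Psi_{k,\delta}(\varepsilon)=\frac{\delta}{N}\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}\,(1-\varepsilon)^{-(N-m)},\qquad 0\le\varepsilon<1. \tag{1}
$$

Let $\bar\varepsilon(k,\delta,N)$ be the solution of $\Psi_{k,\delta}(\varepsilon)=1$, which is unique and lies in $(k/N,1)$ (see the Appendix). Finally, let $\bar\varepsilon(N,\delta,N)=1$. The result to be proved is the following.

**Theorem 1** ([2, Thm. 2]). *Let $(\boldsymbol h,\boldsymbol T,\boldsymbol U)$ be returned by Algorithm 1 on $\boldsymbol D$. Then, for every $\delta\in(0,1)$,*

$$
\mathbb P\{R(\boldsymbol h)\le\bar\varepsilon(|\boldsymbol T|+|\boldsymbol U|,\delta,N)\}\ge1-\delta .
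$$

The basic version of P2L corresponds to placing above $\mathtt{Stop}$ exactly the points at which the current decision violates the property. In that case $U$ is empty, so Theorem 1 also contains [2, Thm. 1].

## 3 An extended framework – sufficient sets

Our proof uses only two facts about P2L$^+$. We isolate them here, so that the same proof also covers the setting of [3, 4].

Let $\mathcal A$ be any map from lists of data points to decisions, and write $[N]=\{1,\dots,N\}$. For $J\subseteq[N]$, let $D_J$ be the sublist of $D$ with positions in $J$, and put

$$
h_J=\mathcal A(D_J),\qquad h=\mathcal A(D).
$$

**Definition 2 (Sufficient set).** A set of positions $K\subseteq[N]$ is *sufficient* for $D$ if

- (i) $h_J=h$ whenever $K\subseteq J\subseteq[N]$;
- (ii) $\varphi(h,z_i)=1$ for every $i\in[N]\setminus K$.

**Theorem 2.** *Let $\boldsymbol h=\mathcal A(\boldsymbol D)$, and let $\boldsymbol k$ be a random variable such that $\boldsymbol D$ always has a sufficient set of size $\boldsymbol k$. Then, for every $\delta\in(0,1)$,*

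$$
\mathbb P\{R(\boldsymbol h)\le\bar\varepsilon(\boldsymbol k,\delta,N)\}\ge1-\delta .
$$

We prove Theorem 2 in Section 4, after deriving two special cases.

### 3.1 P2L$^+$ as a special case

*Proof of Theorem 1.* Let $\mathcal A$ return the decision of Algorithm 1. Let $K$ consist of the positions deleted in forming $D\setminus T$, together with the positions of the entries of $U$. Then $|K|=|T|+|U|$, and (ii) holds by the definition of $U$.

To check (i), take $J\supseteq K$. Suppose that the run on $D_J$ has so far built an initial segment $T'$ of $T$, as is true at the start. It then uses the same order $\le_{T'}$ as the run on $D$ did at that stage, and its candidates $D_J\setminus T'$ are among the candidates $D\setminus T'$ of that run.

- If $T'\ne T$, the next entry of $T$ is still a candidate, because $D_J$ contains all of $T$, repetitions included. This entry is the largest candidate and is above $\mathtt{Stop}$, so it is picked.
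- If $T'=T$, no candidate is above $\mathtt{Stop}$, so the run ends.

Both runs therefore return the same list $T$, and hence the same decision. Thus $K$ is sufficient, and Theorem 2 applies. $\square$

### 3.2 Preferent compressions as a special case

This subsection is not needed for Theorem 1. It shows that the simplification does not come from restricting attention to P2L.

A *compression* $\mathsf c$ maps each finite multiset $W$ to a sub-multiset $\mathsf c(W)$. It is *preferent* if $\mathsf c(V)=\mathsf c(W)$ whenever $\mathsf c(W)\subseteq V\subseteq W$. Below, lists are read as multisets, and unions add multiplicities.

**Corollary 1** ([3, Thm. 4]; [4, Prop. 1]). *If $\mathsf c$ is preferent then, with probability at least $1-\delta$,*

$$
\mathbb P_z\big[z:\mathsf c(\mathsf c(\boldsymbol D)\cup\{z\})\ne\mathsf c(\boldsymbol D)\big]\le\bar\varepsilon(|\mathsf c(\boldsymbol D)|,\delta,N).
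$$

*Proof.* Take $\mathcal A=\mathsf c$, and let $\varphi(h,z)=1$ exactly when $\mathsf c(h\cup\{z\})=h$. The left-hand side is then $R(\boldsymbol h)$. Let $K$ be any set of positions whose entries form $\mathsf c(D)$. Preference with $W=D$ gives (i) on taking $V=D_J$, and (ii) on taking $V=D_{K\cup\{i\}}$. Theorem 2 applies. $\square$

## 4 Proof of Theorem 2

For each $J\subsetneq[N]$, train on the positions in $J$, test on the others, and assign the score

$$
e_J=\frac{\prod_{i\notin J}\varphi(h_J,z_i)}{(1-R(h_J))^{N-|J|}}, \tag{2}
$$

with the conventions $0/0=0$ and $1/0=\infty$. Average these scores over the sets of each size, and then over the sizes:

$$
e=\frac1N\sum_{m=0}^{N-1}\frac1{\binom Nm}\sum_{|J|=m}e_J . \tag{3}
$$

**The average score has mean at most one.** Fix $J$ and condition on $\boldsymbol D_J$. This fixes $h_J$, while the other $N-|J|$ points remain i.i.d. with distribution $\mathbb P_z$. The numerator in (2) is therefore one with probability equal to the denominator, and zero otherwise. Hence the conditional mean of $\boldsymbol e_J$ is one if $R(h_J)<1$, and zero if $R(h_J)=1$. It follows that $\mathbb E[\boldsymbol e]\le1$.

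**The average score is large when the bound fails.** Consider an outcome with $R(h)>\bar\varepsilon$, where $\bar\varepsilon=\bar\varepsilon(k,\delta,N)$. Since $R(h)\le1$, we have $k<N$. Let $K$ be a sufficient set of size $k$.

If $J\supseteq K$ has size $m<N$, then (i) and (ii) show that $h_J=h$ and that the numerator in (2) is one. Thus $e_J\ge(1-\bar\varepsilon)^{-(N-m)}$. Among the sets of size $m\ge k$, the fraction that contain $K$ is

$$
\frac{\binom{N-k}{m-k}}{\binom Nm}=\frac{\binom mk}{\binom Nk}.
$$

Keeping only these sets in (3) gives

$$
e\ \ge\ \frac1N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-\bar\varepsilon)^{-(N-m)}\ =\ \frac{\Psi_{k,\delta}(\bar\varepsilon)}{\delta}\ =\ \frac1\delta .
$$

Markov's inequality now yields

$$
\mathbb P\{R(\boldsymbol h)>\bar\varepsilon(\boldsymbol k,\delta,N)\}\ \le\ \mathbb P\{\boldsymbol e\ge1/\delta\}\ \le\ \delta\,\mathbb E[\boldsymbol e]\ \le\ \delta. \qquad\square
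$$

**Remark 1.** The proof explains each factor in (1). The factor $1/N$ averages over the size $m$ of the training part. The ratio of binomial coefficients is the probability that a random training part of this size contains $K$. The power of $1-\varepsilon$ is the reciprocal of the probability that a design of risk $\varepsilon$ passes the remaining $N-m$ tests.

## 5 Comparison with the existing proof

Write $\bar\varepsilon_k=\bar\varepsilon(k,\delta,N)$. The proof in [4] first assumes that $\mathbb P_z$ has no atoms. It introduces the probability $p_{k,m}$ that the first $m$ observations compress to the first $k$, and that the probability of a change of compression exceeds $\bar\varepsilon_k$. It then establishes a row relation and a column relation,

$$
\sum_{k=0}^m\binom mk p_{k,m}\le1,\qquad p_{k,m+1}\le(1-\bar\varepsilon_k)\,p_{k,m}.
$$

The proof of the column relation and the extension to distributions with atoms are both deferred to an appendix. Table 1 lists the steps needed to reach Theorem 1 by this route.

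| Existing route | This paper |
|---|---|
| Deleting unpicked points leaves the run unchanged [2] | Retained (Section 3.1) |
| P2L$^+$ is permutation invariant and defines a compression of multisets with a reconstruction function [2] | Not needed |
| Adding the violated points preserves preference [3] | Not needed |
| The risk is controlled by the probability of a change of compression [3] | Not needed |
| Without atoms, disjointness and exchangeability reduce the problem to $p_{k,N}$ and give the row relation [4] | Count the supersets of $K$ |
| The column relation links consecutive sample sizes [4] | Condition once on $\boldsymbol D_J$ |
| The two relations are combined across the array [4] | Markov's inequality |
| The assumption of no atoms is removed [4] | Not needed |

*Table 1. The steps in the two proofs of Theorem 1.*

**What the proofs share.** Both rest on the invariance of the design under deletions and on the independence of the data. Both end with the sum (1), since that sum defines the bound.

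**Why the other steps disappear.** The array records the probability that a *particular subset is selected*. To work with such probabilities, [4] needs the selected subset to be unique, subsets of equal size to be equally likely, and the selection to persist from one sample size to the next. These requirements account for the treatment of atoms, the symmetry argument, and the proof that the enlarged compression is preferent.

The score (3) does not refer to the selected subset. Its mean is at most one for every algorithm $\mathcal A$, whether or not it compresses the data. The set $K$ enters only after the dataset has been fixed, and all that remains then is to count its supersets.

## Appendix: Existence and uniqueness of $\bar\varepsilon(k,\delta,N)$

For $k<N$, the function $\Psi_{k,\delta}$ is continuous and strictly increasing on $[0,1)$, and it tends to infinity as $\varepsilon\to1$. At $\varepsilon=k/N$, the term with index $m$ in the sum in (1) equals

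$$
\prod_{j=m+1}^{N}\frac{1-k/j}{1-k/N}\le1 .
$$

Hence $\Psi_{k,\delta}(k/N)\le\delta<1$. The equation $\Psi_{k,\delta}(\varepsilon)=1$ therefore has exactly one solution, and it lies in $(k/N,1)$, in agreement with the definition in [2].
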